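# Proportional Fairness Meets Achievable Flow Availability Targets up to Constant Factors, and Max-Min Fairness Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network provider promises each flow its bandwidth with a given probability. We ask which rule for sharing bandwidth after failures can keep such promises. Let $a,b>1$ satisfy $1/a+1/b=1$. We prove that if any allocation policy meets a vector of per-flow unavailability targets, then proportional fairness, with one fixed weight per flow and $a$ times the capacity, meets $b$ times those targets. This holds for every topology, routing and failure distribution. Max-min fairness has no such guarantee. On a directed network with $N_f$ flows, shortest-path routing and independent failures, every choice of per-flow weights, priorities or bandwidth functions needs $ab=\Omega(\sqrt{N_f}/\log^2N_f)$. Among $\alpha$-fair rules, the transition is exactly at $\alpha=1$.

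For independent failures, and given lists of minimal failure sets, we compute a lottery over weight vectors with nearly the same guarantee. The number of simulation steps does not grow as the targets shrink. For tunnel routing this gives a randomized polynomial-time availability test whenever $1/a+1/b<1$, and we prove the test NP-hard whenever $1/a+1/b>1$. Given such lists for each proposed design, the method also plans capacity with nearly the same two factors.

## I. Introduction

Liu and Lui [1] ask whether a network of given topology and capacity can serve its flows with prescribed probabilities. Their flow availability estimation (FAVE) problem fixes the traffic engineering policy in advance, and estimates how often each flow misses its demand. The policy in their examples and experiments is shortest-path routing with max-min fairness.

**Motivation.** A missed target may be the fault of the policy, in which case buying capacity is the wrong response. Consider a bidirectional ring on $n\ge3$ nodes. Each directed link has capacity $3/2$ and carries its own flow of demand 1. When a link fails, its flow goes the long way round.

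- Max-min fairness gives rate $3/4$ to that flow and to the $n-1$ flows it meets, so $n$ flows fail.
- Proportional fairness gives the rerouted flow rate $1/2$, and no other flow fails.

The provider therefore needs to know whether *some* policy meets all the targets, and whether a simple one does. An optimal policy is a table saying which flows to sacrifice in each of exponentially many failure configurations. We show that, up to constant factors, one number per flow can replace this table.

**High level ideas.** Proportional fairness is a market in which each flow's weight is its budget. A flow fails only after spending its whole budget, and it never spends more. The few flows that an optimal policy would sacrifice can therefore do only limited damage. This bounds a weighted sum of unavailabilities, for every choice of weights. A fixed-point argument turns the bound into a guarantee for every flow at once. The same bound confines each flow's failures to configurations that we can sample from the minimal failure sets, or "SEEDs", of [1].

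**Contributions.** Below, $a$ multiplies the capacities and $b$ multiplies the unavailability targets.

- If $1/a+1/b=1$ and $0<\alpha\le1$, weighted $\alpha$-fairness matches every policy for every flow (Theorem 2). For example, twice the capacity gives at most twice the unavailability. Failures may be arbitrarily correlated.
- Max-min fairness, strict priorities, bandwidth functions and $\alpha$-fairness with $\alpha>1$ lose a polynomial factor, however their per-flow parameters are tuned (Theorem 1). The example is a directed network with independent failures and unique shortest paths.
- For independent failures and given SEED lists, a sampling algorithm either refutes the targets or finds a lottery over weights with nearly the guarantee of Theorem 2 (Theorem 3).
- For tunnel routing, the curve $1/a+1/b=1$ separates tractable from NP-hard availability testing (Theorem 4).
- Given SEED lists for each proposed design, link prices guide capacity planning to within nearly the factors $(a,b)$ (Theorem 5).

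Theorem 2 proves that a single good weight vector exists. Our efficient algorithm finds a lottery over weight vectors, and it takes the SEED lists as input. These lists can be exponentially long.

**Organization.** Section II reviews related work, and Section III defines the problem. Section IV treats the max-min baseline, the main theorem and the SEED algorithm. Section V covers richer service agreements. Section VI proves hardness, Section VII treats capacity planning, and Section VIII concludes.

## II. Related Work & Preliminaries

### A. Availability and Bandwidth Allocation

**Estimation.** The samplers of [1] evaluate a given policy from lists of SEEDs. Sampling a union of listed events goes back to Karp and Luby [2]. Some input of this kind is to be expected, because even two-terminal unreliability is #BIS-hard to approximate [3].

**Traffic engineering.** TEAVAR [4] optimizes the conditional value at risk of a network-wide loss. FloMore [5] is closest to our objective. It lets each flow meet its target in a different set of failure configurations, and shows by example that minimizing the worst loss in each configuration can be far from optimal. It solves an integer program over a list of configurations.

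**Service levels.** Jiang, Wang and Zhang [6] meet individual service levels by drawing random weights and then maximizing weighted service. For all-or-nothing service on a network, that maximization is NP-hard. Swamy [7] and Xie and Ahmed [8] scale linear relaxations of chance-constrained covering problems. The pair of factors $(a,\,a/(a-1))$ is known from this scaling argument.

**Fairness.** Proportional fairness and its prices are due to Kelly, Maulloo and Tan [9], and $\alpha$-fairness to Mo and Walrand [10]. Bandwidth functions extend max-min fairness in Google's BwE [11]. Im, Kulkarni and Munagala [12] use the optimality conditions of proportional fairness to analyze scheduling. Our Lemmas 1 and 2 are in that spirit.

### B. Comparison with Earlier Work

| Work | Policy | Result |
|---|---|---|
| [1] | given as input | estimates its availabilities |
| [5] | one decision per flow and configuration | exact, by integer programming |
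| [6] | random weights, NP-hard allocation | exact |
| [7], [8] | scaled linear relaxation | constant factors |
| This paper | fair sharing, one fixed weight per flow | constant factors for every flow, with sharp thresholds in $\alpha$ and in $(a,b)$ |

We know of no earlier per-flow availability guarantee for a standard fairness rule against all policies, nor of a lower bound for optimally tuned max-min fairness.

### C. Tools

**Fact 1 (KKM lemma [13]).** Let $C_1,\dots,C_n$ be closed subsets of the probability simplex. If every point $\theta$ lies in some $C_i$ with $\theta_i>0$, then the $C_i$ have a common point.

Let $0<\delta\le1$. The next two standard facts follow from $e^{\lambda s}\le1+(e^\lambda-1)s$ for $s\in[0,1]$, with $\lambda=\pm\delta$.

**Fact 2 (multiplicative weights; see [14]).** Let $X^t\in[0,G]^n$, and let $\theta^t$ be the distribution with $\theta_i^t\propto\exp\big(\frac\delta G\sum_{s<t}X_i^s\big)$. Then
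$$\max_i\sum_{t\le T}X_i^t\le(1+\delta)\sum_{t\le T}\theta^t\cdot X^t+\frac G\delta\ln n .$$

**Fact 3 (Chernoff bounds).** Let $Y_1,\dots,Y_T\in[0,G]$ have means $\bar Y_t$ conditional on the past. Each of the following holds with probability at least $1-\beta$:
$$\sum Y_t\le(1+\delta)\sum\bar Y_t+\frac G\delta\ln\frac1\beta,\qquad \sum\bar Y_t\le(1+\delta)\Big(\sum Y_t+\frac G\delta\ln\frac1\beta\Big).$$

## III. Problem Definition

The network is a directed multigraph with $N_l$ links and capacity vector $c$. A *configuration* $x$ is the set of failed links, and has probability $p(x)$. There are $N_f$ flows. Flow $i$ has a demand $d_i>0$ and an unavailability target $\mu_i>0$.

The *routing* gives flow $i$ a possibly empty set $\mathcal P_i(x)$ of surviving paths, which does not depend on $c$. Examples are one shortest path, the survivors among a fixed list of paths (*tunnel routing*), and all surviving paths.

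Let $K_x(c)$ be the set of vectors $y\ge0$ for which the rates $d_iy_i$ can be carried together on these paths. It is compact, convex and closed downwards, and $K_x(ac)=aK_x(c)$. A set $A$ of flows is *servable* at $(x,c)$ if $\mathbf 1_A\in K_x(c)$.

**Definition 1.** A *policy* chooses $y\in K_x(c)$ in each configuration, possibly at random. Flow $i$ *fails* if $y_i<1$, and $u_i$ denotes the probability of this. The targets $\mu$ are *achievable at $c$* if some policy has $u_i\le\mu_i$ for all $i$.

The following policies are always run with positive capacities.

**Definition 2.** Given weights $w_i>0$, the *$\alpha$-fair policy* maximizes $\sum_iw_iU_\alpha(y_i)$ over feasible $y\le\mathbf 1$. Here $U_\alpha'(s)=s^{-\alpha}$, and the sum omits flows with no path. The case $\alpha=1$ is *proportional fairness*. For $\alpha=0$ this is a linear program, and we fix any rule for breaking ties.

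**Definition 3.** Under single-path routing, a *water-filling policy* gives each flow a continuous nondecreasing bandwidth function $\varphi_i:[0,\infty)\to[0,1]$, which starts at 0 and reaches 1. A common level $\tau$ rises from 0, and each unfrozen flow has $y_i=\varphi_i(\tau)$. When a link fills, all flows crossing it are frozen.

Weighted max-min fairness and strict priorities are water-filling policies. A *lottery* draws a policy's parameters independently of $x$. We write $w(A)=\sum_{i\in A}w_i$, and $\bar A$ for the complement of $A$.

## IV. Algorithm Design

### A. The Max-Min Baseline

The ring of Section I can be repaired by adding capacity or tuning priorities. The next network cannot.

**Theorem 1.** *Let $n\ge4$ be a power of 4, and let $H=\log_2(4n)+1$. There is a directed network with $O(n^2)$ nodes, $12n$ flows, unique shortest-path routes and independent link failures, in which a common target $\mu$ is achievable at $c$ and the following holds. Let $a>1$ and $b\ge1$, and suppose a policy at capacity $ac$ has $u_i\le b\mu$ for all $i$. Then*
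$$ab\ge\frac{n^\gamma}{4704\,H^2},$$
*where $\gamma=1/2$ for a water-filling policy, and $\gamma=\min\{1/2,\,1-1/\alpha\}$ for an $\alpha$-fair policy with $\alpha>1$. The same bounds hold for lotteries over such policies.*

**Proof.** *Step 1: the network.* There are three grids, three trees and three groups of unit-demand flows, indexed by $g\in\mathbb Z_3$.

A *line* of slope $\sigma$ starting at height $z$ consists of the *sites* $(t,z+\sigma(t-1))$ for $1\le t\le n$. Each grid has

- $n$ horizontal lines, at heights $1,\dots,n$;
- $2n$ rising lines ($\sigma=1$), starting at heights $2-n,\dots,n+1$;
- $2n$ falling lines ($\sigma=-1$), starting at heights $1,\dots,2n$.

Each site is a link of capacity 2 and length 1. Consecutive sites of a line are joined by a link of length $1+\sigma^2$. Every site of a horizontal lies on exactly one rising and one falling line. A rising and a falling line share at most one site.

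Group $g$ has one flow for each rising line of grid $g+1$ and each falling line of grid $g+2$. The flow's destination is a private sink, attached to the last site of its line by a unit-length link. A hub $r_g$ is joined to the first site of each of these lines by a link of length $5n+2\sigma z>0$.

The $4n$ sources of group $g$ are the leaves of a complete binary tree directed towards $r_g$. Each tree node $v$ is joined to its parent by a chain of unit-length links $(v,1),\dots,(v,n)$. The parent of the top node is $r_g$, so each flow crosses $H$ chains. Only chain links fail, each with the same probability $p\in(0,1/(48n^2)]$.

Let $\Lambda$ exceed the total length of all links so far. We add two kinds of *long* links:

- The tail of $(v,j)$ in tree $g$ is joined to the first site of horizontal $j$ of grid $g$. The length is $\Lambda D$, where $D$ is the number of chain links between that tail and $r_g$.
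- The last site of each horizontal of grid $g$ is joined to $r_g$, with length $\Lambda$.

All links other than sites have capacity $24n$, so they never fill.

*Step 2: the routes.* Every path of a flow in group $g$ passes through $r_g$. If its chains are intact, it follows them. Otherwise it must take a long link at or before its first failed link $(v,j)$, and the one at $(v,j)$ is cheapest. It then crosses grid $g$ along horizontal $j$, since sloped steps cost more.

After $r_g$ the flow uses no long link. Let its own line have slope $\sigma$. Suppose it enters the grid at height $z$ and takes steps of slopes $\sigma_t$. The final height $z+\sum_t\sigma_t$ is fixed, so up to constants the length is
$$2\sigma z+\sum_t\sigma_t^2=\text{const}+\sum_t(\sigma_t-\sigma)^2 .$$
Hence its own line is the unique shortest path.

If we serve exactly the flows with intact chains, each site carries at most two flows. So $\mu=Hnp$ is achievable at $c$.

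*Step 3: bad configurations.* Suppose only $(v,j)$ fails, in tree $g$. There are fewer than $24n^2$ chain links, so this has probability at least $p/2$. Let $V$ be the set of flows below $v$.

Each site of horizontal $j$ in grid $g$ carries $V$ and two *local* flows, one from each of the other groups. These $2n$ local flows are distinct. Every other site carries at most two flows, and cannot fill at capacity $2a$.

Call $(v,j)$ *bad* if the total rate of $V$ exceeds $2a-2$. Then a local flow fails at each of the $n$ sites. We will find $m$ nodes of one tree and at least $n/2$ indices $j$ for which every pair $(v,j)$ is bad, where
$$m>\frac{n^\gamma}{96aH}-1.\tag{1}$$
This gives $\sum_iu_i\ge\frac p2\cdot\frac{mn}2\cdot n$, whereas $\sum_i\mu=12Hn^2p$. So the average of $u_i/\mu$ is at least $m/(48H)$. The resulting lower bound is the same for all parameters, so it also holds for lotteries. It yields $n^\gamma/(96aH)\le48Hb+1\le49Hb$, which is the claim.

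To count nodes, mark $k$ leaves of a tree and let $J\ge2$. Let $m$ be the number of nodes with at least $J$ marked leaves below them. Then
$$m>k/J-1.\tag{2}$$
This is clear if $m=0$. Otherwise these nodes form a subtree containing the top node and no leaf. Its $m+1$ outside children partition the leaves, and each has fewer than $J$ marked ones.

Put $\nu=\sqrt n/2$.

*Step 4: water-filling.* Let $\tau_i$ be the first level with $\varphi_i=1$. Sort all flows by $\tau_i$, and mark the shortest prefix that contains $\nu$ flows of a single group $g$. The other groups have fewer than $\nu$ marked flows each. So at most $\nu^2=n/4$ sites of grid $g$ have both local flows marked, and at least $n/2$ horizontals contain no such site.

Take such a horizontal $j$, and a node $v$ of tree $g$ with at least $J=\lfloor2a\rfloor+1$ marked flows below it. Let $\tau$ be the largest $\tau_i$ of a marked flow. At level $\tau$, the flows of $V$ would need more than $2a$. So the first site to fill does so at a level $\tau'<\tau$.

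One local flow of that site is unmarked, so its rate at level $\tau'$ is below 1. Hence $V$ freezes with total rate above $2a-2$, and $(v,j)$ is bad. As $J\le3a$, (2) gives $m>\sqrt n/(6a)-1$, which implies (1).

*Step 5: $\alpha$-fairness.* Rank the flows of each group by decreasing weight. Let $W(\ell)$ be the largest weight of a flow of rank $\ell$. Choose $k\in[\nu,4n]$ to maximize $k^2W(k)$. Let group $g$ attain $W(k)$, and mark its $k$ heaviest flows.

For a site on a horizontal of grid $g$, let $\ell$ be the larger rank of its two local flows. The lighter one has weight at most $W(\ell)$, and fewer than $2\ell$ sites share each value of $\ell$. At most $\nu^2=n/4$ sites have $\ell\le\nu$. Over the remaining sites, the lighter weights sum to at most
$$\sum_{\ell=\nu+1}^{4n}2\ell\cdot\frac{k^2W(k)}{\ell^2}\le2Hk^2W(k).$$
Put $\xi=8Hk^2/n>1$. By Markov's inequality, at least $n/2$ horizontals have lighter weights summing to at most $\xi W(k)$.

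Take such a horizontal $j$, and a node $v$ with at least $J=\lfloor2a\xi^{1/\alpha}\rfloor+1$ marked flows below it. Suppose $(v,j)$ is not bad. Then all local flows fit, so by optimality they have rate 1. Some marked $i\in V$ has $y_i\le(2a-2)/J<\xi^{-1/\alpha}$, so its marginal utility $w_iy_i^{-\alpha}$ exceeds $\xi W(k)$.

Raise $y_i$ slightly, and lower the lighter local flow at each site by the same amount. This is feasible and increases the objective, a contradiction. So $(v,j)$ is bad.

Finally, $J\le3a\xi^{1/\alpha}$ and $1/2\le k/\sqrt n\le4\sqrt n$. Considering $\alpha\ge2$ and $\alpha<2$ separately gives
$$\frac kJ\ge\frac{\sqrt n\,(k/\sqrt n)^{1-2/\alpha}}{24aH}\ge\frac{n^\gamma}{96aH}.$$
With (2), this proves (1). ∎

**Remark.** Whichever group the parameters favor, its rerouted flows harm the other two groups. The bound holds on average over flows, so it is not caused by one unlucky flow.

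### B. Conditions for a Constant-Factor Guarantee

In this subsection and the next, $a,b>1$ and $1/a+1/b=1$. The property that excludes the behavior above is $sU_\alpha'(s)\le1$ for $s\le1$. It holds exactly when $\alpha\le1$.

**Lemma 1.** *Let $0\le\alpha\le1$. Let $F$ be the set of flows that fail in configuration $x$ under the $\alpha$-fair policy at capacity $ac$. If $A$ is servable at $(x,c)$, then $w(F)\le b\,w(\bar A)$.*

**Proof.** Let $y$ be the allocation. Since $a\mathbf 1_A\in K_x(ac)$, the vector
$$y^t=\min\{\mathbf 1,\ (1-t)y+ta\mathbf 1_A\}$$
is feasible for $0<t<1$. On $(0,1]$ we have $1\le U_\alpha'(s)\le1/s$. Compare $y^t$ with $y$ for small $t$:

- Flows in $A\setminus F$ are unchanged.
- Each $i\in A\cap F$ gains at least $w_it(a-y_i)\ge w_it(a-1)$.
- Each $i\in\bar A$ loses at most $-w_i\ln(1-t)$.

Since $y$ is optimal, letting $t\to0$ gives $(a-1)\,w(A\cap F)\le w(\bar A)$. Therefore $w(F)\le\big(1+\frac1{a-1}\big)w(\bar A)=b\,w(\bar A)$. ∎

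Write $u_i(w)$ for the unavailability of flow $i$ under this policy. Suppose $\mu$ is achievable at $c$. Take $A$ to be the set served by a policy that achieves it, and average over configurations. For every $w$ we get
$$\sum_iw_iu_i(w)\le b\sum_iw_i\mu_i.\tag{3}$$

**Theorem 2 (main theorem).** *Let $0<\alpha\le1$ and $1/a+1/b=1$ with $a,b>1$. For any routing and any failure distribution, if $\mu$ is achievable at $c$, then there is one weight vector $w>0$ for which the $\alpha$-fair policy at capacity $ac$ satisfies*
$$u_i(w)\le b\,\mu_i\qquad\text{for every flow }i.$$

**Proof.** There are finitely many configurations, so only finitely many numbers are probabilities of events. Choose $\delta\in(0,1)$ so small that none of them lies in any interval $(b\mu_i,\ b\mu_i/(1-\delta)]$. For $\theta$ in the probability simplex, put
$$w_i(\theta)=\frac{(1-\delta)\theta_i+\delta/N_f}{\mu_i}.\tag{4}$$
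Then $\sum_iw_i(\theta)\mu_i=1$. Let $C_i=\{\theta:\ u_i(w(\theta))\le b\mu_i/(1-\delta)\}$.

The objective is strictly concave, so the allocation $y(w,x)$ is unique. It is also continuous in $w>0$. Indeed, if $w^k\to w$, upper semicontinuity of the objective shows that every limit point of $y(w^k,x)$ is optimal for $w$. So $\{w:y_i(w,x)<1\}$ is open, $u_i$ is lower semicontinuous, and $C_i$ is closed.

By (3) and (4), $\sum_i\theta_i\,u_i(w(\theta))/\mu_i\le b/(1-\delta)$. Hence each $\theta$ lies in some $C_i$ with $\theta_i>0$. Fact 1 gives a point $\theta$ in every $C_i$. By the choice of $\delta$, the weights $w(\theta)$ satisfy $u_i\le b\mu_i$ for all $i$. ∎

**Remark.** The weights do not depend on which links have failed. With Theorem 1, this shows that proportional fairness has the largest $\alpha$ for which a constant-factor guarantee is possible. When all targets are equal, (3) also shows that equal weights give the guarantee on average over flows, with no estimation at all.

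### C. The SEED Algorithm

Now let links fail independently with probabilities $p_e<1$. Configurations range over sets of links with $p_e>0$. Plain Monte Carlo needs about $1/\min_i\mu_i$ steps to evaluate even one weight vector. Also, the SEEDs of an individual flow change with the weights. We use SEEDs that do not.

Order the flows so that $\mu_1\le\dots\le\mu_{N_f}$. Let $O_j$ be the set of configurations in which $\{1,\dots,j\}$ is not servable at $c$. Let the *SEED list* $\mathcal S_j$ consist of the inclusion-minimal members of $O_j$. Put
$$\Phi(S)=\prod_{e\in S}p_e,\qquad Z_j=\sum_{S\in\mathcal S_j}\Phi(S),\qquad Z=\sum_j\frac{Z_j}{\mu_j},\qquad M(x)=\sum_j\frac{|\{S\in\mathcal S_j:S\subseteq x\}|}{\mu_j}.$$

Let $\Gamma\ge1$ be a known number with $Z_j\le\Gamma\,\mathbb P[O_j]$ for all $j$. Two choices are available.

- $\Gamma=1/\prod_e(1-p_e)$ always works, because $p(S)\ge\Phi(S)\prod_e(1-p_e)$.
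- For tunnel or unrestricted routing, the length of the longest list works. There $O_j$ is closed upwards, so $\mathbb P[O_j]\ge\Phi(S)$ for each $S\in\mathcal S_j$.

**Algorithm 1** (parameters $\alpha\in[0,1]$, $0<\delta\le1/10$, $0<\beta<1$).

1. If $Z=0$, accept with any weights. If $Z>\Gamma N_f^2/\delta$, reject. Otherwise set $G=bZN_f/\delta$ and $T=\lceil G\delta^{-2}\ln(2N_f/\beta)\rceil$.
2. For $t=1,\dots,T$:
   - Define $\theta^t$ from $X^1,\dots,X^{t-1}$ as in Fact 2, and let $w^t=w(\theta^t)$ as in (4).
   - Draw a pair $(j,S)$ with $S\in\mathcal S_j$, with probability $\Phi(S)/(\mu_jZ)$. Fail $S$ and sample the other links as usual, obtaining $x$.
   - Run the $\alpha$-fair policy with weights $w^t$ at capacity $ac$. Set $X_i^t=Z/(\mu_iM(x))$ if flow $i$ fails, and $X_i^t=0$ otherwise.
3. If $\frac1T\sum_tX_i^t\le(1+6\delta)b$ for all $i$, accept and return the uniform lottery over $w^1,\dots,w^T$. Otherwise reject.

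**Theorem 3.** *For independent failures and given SEED lists, Algorithm 1 uses $O\big(b\Gamma N_f^3\delta^{-4}\log(2N_f/\beta)\big)$ simulation steps. With probability at least $1-\beta$, both statements hold:*

- *If it rejects, $\mu$ is not achievable at $c$.*
- *If it accepts, its lottery at capacity $ac$ has $u_i\le(1+9\delta)b\mu_i$ for all $i$.*

**Proof.** The step count follows from $Z\le\Gamma N_f^2/\delta$. If $\mu$ is achievable, then $\mathbb P[O_j]\le\sum_{i\le j}\mu_i\le N_f\mu_j$. So $Z\le\Gamma N_f^2$, and Step 1 never rejects wrongly.

We claim that for all weights of the form (4),
$$\text{in every configuration }x,\text{ some set }A\text{ servable at }c\text{ has }w(\bar A)\le M(x).\tag{5}$$
If $x$ lies in no $O_j$, take all flows. Otherwise let $j$ be least with $x\in O_j$, and take $A=\{1,\dots,j-1\}$. Then $w(\bar A)\le1/\mu_j$, because $\sum_iw_i\mu_i=1$. Also $1/\mu_j\le M(x)$, because $x$ contains a member of $\mathcal S_j$.

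By Lemma 1, $w(F)\le bM(x)$. In particular no flow fails when $M(x)=0$, which settles the case $Z=0$.

Step 2 draws $x$ with probability $q(x)=p(x)M(x)/Z$. Hence $X_i^t$ has conditional mean $u_i(w^t)/\mu_i$. If flow $i$ fails, then $\delta/(N_f\mu_i)\le w_i^t\le bM(x)$, so $X_i^t\le G$.

Let $\hat X_i$, $\bar u_i$ and $L$ be the averages over $t$ of $X_i^t$, $u_i(w^t)$ and $\sum_iw_i^tu_i(w^t)$, respectively. By (4), the conditional means of $\theta^t\cdot X^t$ average to at most $L/(1-\delta)$.

Apply the second bound of Fact 3 to each $X_i^t$, and the first to $\theta^t\cdot X^t$, each with error probability $\beta/(2N_f)$. Together with Fact 2, this gives, with probability at least $1-\beta$,
$$\frac{\bar u_i}{\mu_i}\le(1+\delta)(\hat X_i+\delta),\qquad \hat X_i\le\frac{(1+\delta)^2}{1-\delta}L+(2+\delta)\delta\qquad\text{for all }i.$$

If $L\le b$, the second bound is at most $(1+6\delta)b$. So *a rejection in Step 3 implies $L>b$*, and then (3) shows that $\mu$ is not achievable. On acceptance, the first bound is at most $(1+\delta)(1+7\delta)b\le(1+9\delta)b$. ∎

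**Remark.** The bound on the number of steps does not involve the targets. The failure of an individual flow need not be monotone in $x$. Running the algorithm with a proposed new flow added answers the sales projection question of [1], up to the same factors.

## V. Practical Consideration

### A. Several Service Levels per Flow

An agreement may promise a small rate almost always and a larger rate less often.

**Corollary 1.** *Give each flow levels $0=d_i^0<d_i^1<\dots<d_i^k$ and targets $0<\mu_i^1\le\dots\le\mu_i^k$. Suppose some policy at $c$ has $\mathbb P[\text{rate of }i<d_i^l]\le\mu_i^l$ for all $i,l$. Split flow $i$ into sub-flows with demands $d_i^l-d_i^{l-1}$. If $1/a+1/b=1$, then proportional fairness at $ac$, with suitable fixed sub-flow weights, has $\mathbb P[\text{rate of }i<d_i^l]\le b\mu_i^l$ for all $i,l$.*

**Proof.** Filling the sub-flows in order shows that their targets $\mu_i^l$ are achievable at $c$. Apply Theorem 2.

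Two sub-flows of one flow have the same paths. Suppose the one with the larger ratio of weight to demand (either one, in a tie) fails while the other does not. Moving a little bandwidth to the failing one then increases the objective, which is impossible. So their failure events are nested. The probability that one of the first $l$ fails is therefore at most $\max_{l'\le l}b\mu_i^{l'}=b\mu_i^l$. ∎

### B. Other Sources of Uncertainty

The proof of Theorem 2 uses only that there are finitely many states, each with a compact, convex, downward closed feasible region. It therefore also covers shared-risk link groups, partial capacity loss and positive demands that vary with the state.

## VI. Evaluation of the Guarantee

We now show that, for tunnel routing, no efficient method improves the trade-off. Define *$(a,b)$-testing* as distinguishing the following two cases:

- **Yes:** $\mu$ is achievable at $c$.
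- **No:** $b\mu$ is not achievable at $ac$.

The input has tunnel routing and independent failures, and it includes the SEED lists.

We use the following theorem of Guruswami and Lee [15]. For all integers $Q,k\ge2$ and all $\varepsilon>0$, it is NP-hard to distinguish two kinds of $Qk$-uniform hypergraph. In the first, there is a $k$-coloring in which every hyperedge has at least $Q-1$ vertices of each color. In the second, every vertex set of measure at least $\varepsilon$ contains a hyperedge.

**Theorem 4.** *Fix $a,b>1$. If $1/a+1/b<1$, then $(a,b)$-testing has a randomized polynomial-time algorithm. If $1/a+1/b>1$, it is NP-hard, even with two tunnels per flow and a single link that can fail.*

**Proof.** For the first part, let $b_0=a/(a-1)<b$, and choose $\delta$ with $(1+9\delta)b_0<b$. Run Algorithm 1 for $(a,b_0)$ with $\alpha=0$, taking $\Gamma$ to be the length of the longest list. Each step is a linear program. Rounding to polynomially many bits is absorbed by the slack in $b$.

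For the second part, choose integers $1\le\ell<k$ with $1-1/a<\ell/k<1/b$. Put $c_0=Qk-\ell(Q-1)$. Since $c_0/(Qk)\to1-\ell/k<1/a$ as $Q\to\infty$, we can fix $Q$ with $ac_0<Qk$. Let $\varepsilon=(1-b\ell/k)/2$.

Given a hypergraph, create a unit flow for each vertex and a link of capacity $c_0$ for each hyperedge. All other links have ample capacity. Each flow has two tunnels:

- The first crosses a common trunk, which fails with probability $p$.
- The second crosses exactly the links of the hyperedges containing its vertex, joined by private connecting links.

Only the trunk can fail. Each SEED list is therefore empty or consists of the trunk alone, and is easy to compute. Give every flow the target $p\ell/k$.

Suppose the coloring exists. When the trunk fails, drop $\ell$ color classes chosen uniformly at random. Each hyperedge keeps at most $c_0$ flows, so the targets are achievable at $c$.

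Suppose $b\mu$ is achievable at $ac$. Given that the trunk fails, each flow is served with probability at least $1-b\ell/k=2\varepsilon$. So some servable set has measure at least $2\varepsilon$. It contains no hyperedge, because $ac_0<Qk$. Hence hypergraphs of the second kind give No instances. ∎

**Remark.** The hardness also applies to policies. Suppose a polynomial-time policy met $b\mu$ at $ac$ on all Yes instances, with $1/a+1/b>1$. When the trunk fails, it would produce a hyperedge-free set of measure at least $\varepsilon$ with probability at least $\varepsilon$. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. So, unless that inclusion holds, no efficient centralized policy has a better worst-case trade-off than proportional fairness.

## VII. Applications in Capacity Planning

Liu and Lui rank links heuristically to decide where to add capacity. Under proportional fairness, link prices give a ranking with a guarantee. Let $1/a+1/b=1$, and let a unit of capacity on link $e$ cost $\kappa_e>0$.

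**Theorem 5.** *Let failures be independent, and let $0<\delta\le1/10$. Suppose an oracle returns the SEED lists for any proposed capacity vector, with a common bound $\Gamma$. Suppose $\mu$ is achievable at some $c^*$ of cost at most $B$.*

*Then, with probability at least $1-\beta$, we can find capacities of cost at most $(1+10\delta)aB$, and a lottery over proportionally fair weights, with $u_i\le(1+9\delta)b\mu_i$ for all $i$. This takes $O(N_l\delta^{-3}\log(2N_l/\beta))$ oracle calls. The number of simulation steps is polynomial in $N_f,N_l,b,\Gamma,1/\delta$ and $\log(1/\beta)$.*

We first record the market form of Lemma 1.

**Lemma 2.** *Run proportional fairness at capacity $ac$ in configuration $x$, and let $F$ be the set of failed flows. There are link prices $\pi\ge0$ and a total payment $\rho$ such that*
$$w(F)\le\rho,\qquad a\,\pi\cdot c\le\rho,\qquad \rho\le\pi\cdot c'+w(\bar A)$$
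*whenever $A$ is servable at $(x,c')$. In particular, $\rho\le b\,w(\bar A)$ if $A$ is servable at $(x,c)$.*

**Proof.** Let $\pi$ be the Lagrange multipliers of the capacity constraints. They exist because the capacities are positive. Let $\lambda_i$ be $d_i$ times the price of the cheapest path of flow $i$.

Each flow with a path uses only cheapest paths, and has $y_i=\min\{1,w_i/\lambda_i\}$. It therefore pays $\lambda_iy_i=\min\{\lambda_i,w_i\}$. By complementary slackness, these payments sum to $a\,\pi\cdot c$. Charge each flow without a path $w_i$, and let $\rho$ be the total payment.

Every flow pays at most $w_i$, and a failed flow pays exactly $w_i$. Flows in $A$ pay at most $\sum_{i\in A}\lambda_i\le\pi\cdot c'$. This proves the three inequalities. With $c'=c$, they give $\rho\le\rho/a+w(\bar A)$, which is the last claim. ∎

**Proof of Theorem 5.** We test proposals $c$ with Algorithm 1, using $\alpha=1$. We first show that a rejection yields a random vector $h\ge0$ with
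$$h\cdot c\le1,\qquad\mathbb E[h\cdot c^*]\ge1-\delta.\tag{6}$$

*Rejection in Step 1.* Some $j$ has $Z_j/\mu_j>\Gamma N_f/\delta$, so $\mathbb P[O_j]>N_f\mu_j/\delta$. Sample $x$ from $p$ conditioned on $O_j$, as follows. Draw $S\in\mathcal S_j$ with probability $\Phi(S)/Z_j$, fail it, and sample the other links. Keep $x$ with probability $\mathbf 1\{x\in O_j\}/|\{S'\in\mathcal S_j:S'\subseteq x\}|$. Each trial succeeds with probability at least $1/\Gamma$.

The capacity vectors $c'$ at which $\{1,\dots,j\}$ is servable in $x$ form an upward closed polyhedron that omits $c$. Linear programming gives $h\ge0$ with $h\cdot c\le1\le h\cdot c'$ for all such $c'$. Under $p$, the vector $c^*$ lies outside this polyhedron with probability at most $N_f\mu_j<\delta\,\mathbb P[O_j]$. This proves (6).

*Rejection in Step 3.* By the proof of Theorem 3, $L>b$ unless the test erred. Let $\bar\rho$ and $\bar\pi$ be the means of $\rho$ and $\pi$ for uniform $t$ and $x\sim p$. Apply Lemma 2, with $A$ the set served by a policy achieving $\mu$ at $c^*$. This gives
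$$\bar\rho\ge L>b,\qquad\bar\pi\cdot c^*\ge\bar\rho-1.$$
By (5) and Lemma 2, $\rho\le bM(x)$. Draw $t$ uniformly and $x$ from $q$, and keep the pair with probability $\rho/(bM(x))$. Each trial succeeds with probability $\bar\rho/(bZ)>1/Z$, and the kept pair has law proportional to $p(x)\rho$. Set $h=a\pi/\rho$. Then $h\cdot c\le1$, and
$$\mathbb E[h\cdot c^*]=\frac{a\,\bar\pi\cdot c^*}{\bar\rho}\ge a\Big(1-\frac1b\Big)=1 .$$

*The planning loop.* Maintain a distribution $\psi$ over links, and propose
$$c_e=\frac B{\kappa_e}\Big((1+9\delta)\psi_e+\frac\delta{N_l}\Big).$$
This costs $(1+10\delta)B$. If the test accepts, output $ac$ and the returned lottery. Otherwise draw $h$, and update $\psi$ as in Fact 2 with gains $Y_e=h_eB/\kappa_e$.

Since $h\cdot c\le1$, we have $Y_e\le N_l/\delta$ and $\psi\cdot Y\le1/(1+9\delta)$. Moreover $h\cdot c^*=\sum_eY_e\,\kappa_ec_e^*/B$, and the coefficients $\kappa_ec_e^*/B$ sum to at most 1.

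Run at most $T'=\lceil N_l\delta^{-3}\ln(4N_l/\beta)\rceil$ rounds. Give each test error probability $\beta/(4T')$. Stop each sampler after enough trials that it too fails with probability at most $\beta/(4T')$.

Suppose all $T'$ rounds reject without error. By Fact 2, the average of $h\cdot c^*$ is at most $\frac{1+\delta}{1+9\delta}+\delta$. Apply Fact 3 with error probability $\beta/4$, up to the first acceptance or error. With (6), it shows that this average is at least $\frac{1-\delta}{1+\delta}-\delta\ge1-3\delta$.

Together these give $(1-4\delta)(1+9\delta)\le1+\delta$, which is false for $\delta<1/9$. So, with probability at least $1-\beta$, some proposal is correctly accepted. ∎

**Remark.** After a rejection in Step 3, the expected gain of link $e$ is proportional to $\bar\pi_e/\kappa_e$. The loop thus moves budget towards links with a high expected price per unit cost. The output is compared with the cheapest design under *any* allocation policy.

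## VIII. Conclusion

Up to factors $a$ in capacity and $b$ in unavailability, with $1/a+1/b=1$, one fixed weight per flow is as good as an arbitrary table of failure responses. This holds for proportional fairness. It fails, in the worst case, for max-min fairness and for every $\alpha>1$. For tunnel routing, improving the two factors is NP-hard. For independent failures, SEED lists make the guarantee algorithmic even for very rare events.

Two questions remain open. One is whether a single weight vector satisfying Theorem 2 can be found efficiently. The other is whether Theorems 1 and 4 extend to undirected networks with unrestricted multipath routing.
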